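# Finite-Sample Inference for Partial Correlations and the PC Algorithm from Mean-Zero Stationary Gaussian Time Series without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC algorithm is known to be consistent for mixing time series when its threshold is chosen with knowledge of the true distribution. In this paper, we consider a mean-zero stationary Gaussian series with nonsingular marginal covariance, and assume nothing about its serial dependence. We construct a confidence interval for a partial correlation that is valid for every such series at every sample size. If the autocovariances are square summable, it has asymptotically the same length as Bartlett's interval with known variance. We also give a simultaneous band in high dimensions. In fixed dimension, a threshold computed from the data makes the PC and Time-Aware PC algorithms consistent for every ergodic series of this kind, under their respective faithfulness conditions. With an unknown mean or unit roots, the coverage guarantees hold for the partial correlations of the expected centered sample covariance. This change of target is unavoidable: with an unknown mean, no test of zero correlation is consistent for all ergodic Gaussian series.

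## 1 Introduction

Causal relations among a set of variables are commonly described by a directed acyclic graph (DAG). The PC algorithm [22] estimates the Markov equivalence class of this graph through a sequence of conditional independence tests. For Gaussian data, each test compares a sample partial correlation with a threshold. With independent samples the null distribution is known, and the algorithm is consistent even in high dimensions [11].

For a time series, the choice of threshold is an old difficulty. Yule [24] observed that unrelated persistent series often have large sample correlations. Bartlett [2] expressed the variance of a sample correlation through the autocovariances, and plug-in versions of his formula are widely used [1, 6]. Their justification is asymptotic, and does not tell us whether a given record is long enough.

Biswas and Mukherjee [4] studied the consistency of the PC algorithm and its time-aware version [5] in fixed dimension, under summable mixing coefficients. Their proof sets the threshold to half of the smallest nonzero dependence, which is unknown. With that threshold, the ergodic theorem would already suffice for partial correlations. The question that remains is whether the data can supply a threshold, with a guarantee, when the strength of the serial dependence is unknown.

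The existing results that we know of restrict the dependence or address a different hypothesis. The Gaussian deviation bounds in [3, 21] involve unknown dependence parameters, and the recent procedures in [12, 20] assume weak dependence. The shift test [8] is valid in finite samples under stationarity, but its null hypothesis is independence of two entire series. Fully empirical bounds on mixing times are available for finite reversible Markov chains [10]. The closest work is that of Pötscher and Preinerstorfer [18], who control the size of regression tests over all stationary Gaussian errors for suitable nonrandom designs. In our problem the regressors are random, and the null hypothesis leaves every lagged cross-correlation free. Moreover, the spectral density at frequency zero, which determines the variance of a time average, admits no informative uniformly valid confidence set over rich classes of processes [17].

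In this paper we show that finite-sample inference is nevertheless possible, with no loss in asymptotic length. The reason is that a Gaussian series can hardly conceal its persistence. Second moments converge slowly only if the spectral measure is concentrated, and the periodogram is unlikely to fall far below its mean. For mean-zero stationary Gaussian series with nonsingular marginal covariance, we prove the following.

1. An effective sample size computed from *all* sample autocorrelations gives an explicit simultaneous confidence band for partial correlations. It is valid for every series, dimension and sample size (Theorem 3.1).
2. Under faithfulness, a threshold without tuning constants makes the PC algorithm consistent for every ergodic series of fixed dimension. In growing dimension it does so under a condition on degree and signal strength (Theorem 3.2).
3. For a single partial correlation, one interval is valid for every series and sample size, and has asymptotically Bartlett's length whenever the autocovariances are square summable (Theorem 4.1). This is our main result.

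Section 5 gives a matching lower bound for a class that includes long-memory series. It also shows that the known mean and the joint Gaussianity cannot simply be dropped. Sections 6 and 7 treat structural models, non-Gaussian linear processes and the Time-Aware PC algorithm.

## 2 Causal Structure Learning

### 2.1 Conditions for Causal Inference

We observe $X_1,\dots,X_n\in\mathbb R^p$ with $n\ge2$, and form $Y_1,\dots,Y_n$ under one of two conditions.

- **(A.1)** $\{X_t\}$ is a stationary Gaussian process with mean zero, and $Y_t=X_t$.
- **(A.1)\*** $\{X_t-X_{t-1}\}$ is a stationary Gaussian process with mean zero, and $Y_t=X_t-\bar X$.

The second condition covers stationary series with unknown mean, as well as random walks. Put $\kappa=2$ under (A.1) and $\kappa=160$ under (A.1)\*. Set $Y_t=0$ for $t\notin\{1,\dots,n\}$, and define
$$\hat\Gamma_h=\frac1n\sum_tY_{t+h}Y_t^\top,\qquad \hat\Sigma=\hat\Gamma_0,\qquad \Sigma=\mathbb E\hat\Sigma .$$
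We always assume that $\Sigma$ is positive definite. Under (A.1), $\Sigma=\operatorname{cov}(X_1)$. For a stationary series under (A.1)\*, $\Sigma=\operatorname{cov}(X_1)-\operatorname{cov}(\bar X)$.

A distribution is *Markov* with respect to a DAG $G$ if every d-separation in $G$ is a conditional independence. It is *faithful* if, in addition, it has no other conditional independences. Fix $2\le s\le p$. For consistency, but not for coverage, we use the following condition.

- **(A.2)** $\mathcal N(0,\Sigma)$ is faithful to a DAG $G$, and either $s=p$ or every node of $G$ has degree at most $s-2$.

### 2.2 Estimation of the CPDAG: The PC Algorithm

For distinct $i,j$ and a set $\mathbf k$ containing neither, let $\rho_{i,j|\mathbf k}$ and $\hat\rho_{i,j|\mathbf k}$ be the partial correlations computed from $\Sigma$ and $\hat\Sigma$. Their Fisher transforms are
$$z(i,j|\mathbf k)=\operatorname{artanh}\rho_{i,j|\mathbf k},\qquad Z(i,j|\mathbf k)=\operatorname{artanh}\hat\rho_{i,j|\mathbf k}.$$
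We run the PC algorithm with $|\mathbf k|\le s-2$. If (A.2) holds and all these tests are answered correctly, it returns the completed partially directed acyclic graph $G_{CPDAG}$, which represents the equivalence class of $G$ [11, 14, 22].

### 2.3 Conditional Dependence Test: The Effective Sample Size

An integral without a specified measure is an average over $\lambda\in[-\pi,\pi]$, and $\|\cdot\|_q$ is the corresponding norm. For matrices, $\|\cdot\|$ is the Frobenius norm. For $y\in\mathbb C^n$, write $\hat y(\lambda)=\sum_ty_te^{-\mathrm it\lambda}$. For $a\in\mathbb R^p$, put
$$y_a=(a^\top Y_t)_{t=1}^n,\qquad C_a=\operatorname{cov}(y_a),\qquad I_a=|\hat y_a|^2/n,\qquad f_a=\mathbb EI_a .$$
Let $\mathcal A$ be the set of vectors with at most $s$ nonzero entries and $a^\top\Sigma a=1$. Define
$$N=\min_{a\in\mathcal A}\frac{n^2}{\operatorname{tr}C_a^2},\qquad \Lambda=\max_{a\in\mathcal A}\|C_a\|_{op}.$$
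The largest variance of $a^\top\hat\Sigma a$ over $\mathcal A$ is $2/N$, so $N$ is an effective sample size. It satisfies $n/\Lambda\le N\le n^2/\Lambda^2$. Its sample version is
$$\hat N=\min_{a\in\mathcal A}\frac{n}{\sum_{|h|<n}\big(a^\top\hat\Gamma_ha/a^\top\hat\Sigma a\big)^2}=\min_{a\in\mathcal A}\frac{n\|I_a\|_1^2}{\|I_a\|_2^2}.$$
These ratios are invariant to scaling $a$, so $\hat N$ is a statistic. We set $\hat N=0$, and reject no independence, if an $s\times s$ principal submatrix of $\hat\Sigma$ is singular. Finally, let $L=s\log(9p)$ and $\psi(x)=x\log(e+1/x)$.

**Algorithm 1 (Self-calibrated PC).**

1. Compute $\hat x=(L/\hat N)^{1/2}$.
2. Run the PC algorithm with $|\mathbf k|\le s-2$, rejecting independence when $|Z(i,j|\mathbf k)|>\psi(\hat x)$.
3. Return the result $\hat G_{CPDAG}$.

## 3 Consistency of the PC Algorithm without Mixing

### 3.1 A Simultaneous Confidence Band

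We first show that the expected periodogram controls the whole covariance matrix, however irregular the spectral measure is. Let $J$ be the $n\times n$ identity under (A.1), and the centering projection under (A.1)\*.

**Lemma 3.1.** *For every $a$ and every $y\in\mathbb C^n$ with $Jy=y$,*
$$y^*C_ay\le\kappa\int f_a|\hat y|^2. \tag{1}$$
*Consequently, $\|C_a\|_{op}\le\kappa\max f_a$ and $n\|f_a\|_2^2\le\operatorname{tr}C_a^2\le\kappa n\|f_a\|_2^2$.*

*Proof.* Let $e_\theta=(e^{\mathrm it\theta})_{t=1}^n$ and $g_\theta=Je_\theta$. Under (A.1), $C_a=\int g_\theta g_\theta^*\,d\mu(\theta)$, where $\mu$ is the spectral measure. Under (A.1)\*,
$$C_a=\int \frac{g_\theta g_\theta^*}{|1-e^{-\mathrm i\theta}|^{2}}\,d\nu(\theta),$$
where $\nu$ is the spectral measure of the increments and the integrand is extended continuously to $\theta=0$. Since $f_a(\lambda)=e_\lambda^*C_ae_\lambda/n$, both sides of (1) are linear in $C_a$. It therefore suffices to treat the matrix $gg^*$, where $g=g_\theta$ and $0<|\theta|\le\pi$.

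Extend $y$ and $g$ by zero, and put $c_h=\sum_t\bar y_tg_{t+h}$ for $|h|<n$. By Parseval's identity, (1) reads $|c_0|^2\le(\kappa/n)\sum_h|c_h|^2$. Since $e_\theta^*g=\|g\|^2$,
$$\sum_he^{-\mathrm ih\theta}c_h=\|g\|^2\,y^*e_\theta . \tag{2}$$
Also $y^*e_\theta=c_0$, because $Jy=y$. The Cauchy–Schwarz inequality gives $|c_0|^2\le2n\|g\|^{-4}\sum|c_h|^2$. Under (A.1), $\|g\|^2=n$ and we are done.

Assume (A.1)\*. If $|\theta|>\pi/n$, the mean of the entries of $e_\theta$ has modulus at most $1/(n\sin(\pi/2n))\le2^{-1/2}$. Hence $\|g\|^2\ge n/2$, and (1) holds with constant $8$. If $|\theta|\le\pi/n$, then
$$\|g\|^2=\frac1{2n}\sum_{t,u}|e^{\mathrm it\theta}-e^{\mathrm iu\theta}|^2\ge\frac{\theta^2n(n^2-1)}{3\pi^2}\ge\frac{\theta^2n^3}{4\pi^2}.$$
Both $y$ and $g$ sum to zero, so $\sum c_h=\sum hc_h=0$. We may thus replace $e^{-\mathrm ih\theta}$ in (2) by $e^{-\mathrm ih\theta}-1+\mathrm ih\theta$, whose modulus is at most $h^2\theta^2/2$. This gives
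$$|c_0|^2\le\frac{\theta^4n^5}{10\|g\|^4}\sum|c_h|^2\le\frac{8\pi^4}{5n}\sum|c_h|^2,$$
and $8\pi^4/5<160$. This proves (1).

The operator norm bound is immediate. Taking $y=y_a$ in (1) and taking expectations bounds $\operatorname{tr}C_a^2$ from above. The Fourier coefficients of $f_a$ are the sums along the diagonals of $C_a/n$, so Cauchy–Schwarz gives the lower bound. ∎

Next we collect three bounds for Gaussian quadratic forms. The first is from [13], the second is a self-normalized counterpart, and the third is a standard small-ball bound.

**Lemma 3.2.** *Let $y\sim\mathcal N(0,C)$ with $C\neq0$, and let $\theta,x,\delta>0$. Each of the events*
$$\operatorname{tr}C-\|y\|^2>\theta\operatorname{tr}C^2+x/\theta,\qquad \|y\|^2-\operatorname{tr}C>\theta\,y^\top Cy+x/\theta$$
*has probability at most $e^{-x}$. Moreover, $P(\|y\|^2\le\delta\operatorname{tr}C)\le\sqrt{e\delta}$.*

*Proof.* For a standard normal $\zeta$ and $u\ge0$,
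$$\mathbb Ee^{u(1-\zeta^2)}=\frac{e^u}{\sqrt{1+2u}}\le e^{u^2},\qquad \mathbb Ee^{u(\zeta^2-1)-u^2\zeta^2}=\frac{e^{-u}}{\sqrt{1-2u+2u^2}}\le1 .$$
Multiply these over the eigenvalues $u$ of $\theta C$ and apply Markov's inequality. For the last claim, assume $\operatorname{tr}C=1$. The probability is at most $e^{t\delta}\det(I+2tC)^{-1/2}\le e^{t\delta}(1+2t)^{-1/2}$. Take $t=1/(2\delta)$. ∎

For a positive definite matrix $A$ indexed by $\{i,j\}\cup\mathbf k$, let $\rho$ be its partial correlation and $z(A)=\operatorname{artanh}\rho$. Let $u_i,u_j$ be the coefficient vectors of the residuals of $i,j$ on $\mathbf k$, scaled to have unit variance under $A$. The vectors $a_\pm=(u_i\pm u_j)/\sqrt{2(1\pm\rho)}$ are then $A$-orthonormal.

**Lemma 3.3.** *The gradient of $z$ at $A$ is $M(A)=\frac12(a_+a_+^\top-a_-a_-^\top)$. If $(1-\epsilon)A\preceq A'\preceq(1+\epsilon)A$ with $\epsilon<1$, then $|z(A')-z(A)|\le\operatorname{artanh}\epsilon$.*

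*Proof.* By the normal equations, changes in the regression coefficients do not contribute to first order. Hence
$$d\rho=u_i^\top dA\,u_j-\tfrac\rho2\big(u_i^\top dA\,u_i+u_j^\top dA\,u_j\big).$$
Dividing by $1-\rho^2$ gives the gradient. Along $A_t=A+t(A'-A)$, the ratio $a^\top(A'-A)a/a^\top A_ta$ lies in $[-\epsilon/(1-t\epsilon),\,\epsilon/(1+t\epsilon)]$. So $|dz(A_t)/dt|\le\epsilon/(1-t^2\epsilon^2)$. Integrate over $[0,1]$. ∎

For $\alpha\in(0,1)$, put $L_\alpha=L+\log(4/\alpha)$ and
$$\hat u=\frac{44}{\alpha^2}\sqrt{\frac{\kappa L_\alpha}{\hat N}},\qquad \hat\gamma_\alpha=\frac12\log\frac1{1-2\hat u},$$
with $\hat\gamma_\alpha=\infty$ if $\hat u\ge1/2$.

**Theorem 3.1.** *Assume (A.1) or (A.1)\*. For all $n$, $p$ and $s$,*
$$P\Big(|Z(i,j|\mathbf k)-z(i,j|\mathbf k)|\le\hat\gamma_\alpha\ \text{ for all } i,j \text{ and } |\mathbf k|\le s-2\Big)\ge1-\alpha .$$

*Proof.* Define
$$b=\max_{\mathcal A}\|f_a\|_2,\qquad \tilde b=\max_{\mathcal A}\|I_a\|_2,\qquad \epsilon=\max_{\mathcal A}|a^\top\hat\Sigma a-1| .$$
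For each support of size $s$, take a $1/4$-net of the unit sphere of the $\Sigma$-norm, with at most $9^s$ points. The union $\mathcal A_0$ has at most $e^L$ points, and $\epsilon\le2\max_{\mathcal A_0}|a^\top\hat\Sigma a-1|$ [23, Chapter 4].

For $a\in\mathcal A_0$, we have $\operatorname{tr}C_a=n$. Lemma 3.1 gives $\operatorname{tr}C_a^2\le\kappa nb^2$ and $y_a^\top C_ay_a\le\kappa n\int f_aI_a\le\kappa nb\tilde b$. Apply Lemma 3.2 with $x=L_\alpha$ and the nonrandom value $\theta=b^{-1}\sqrt{L_\alpha/(\kappa n)}$. By a union bound, with probability at least $1-\alpha/2$,
$$\epsilon\le4\sqrt{\kappa L_\alpha/n}\,\max(b,\tilde b). \tag{3}$$

It remains to remove the unknown $b$, and this needs no union bound. Let $a$ be a nonrandom vector attaining $b$. Then $b\tilde b\ge\int f_aI_a$, and the right side is a nonnegative Gaussian quadratic form with mean $b^2$. By Lemma 3.2, $\tilde b\ge\alpha^2b/(4e)$ with probability at least $1-\alpha/2$.

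By the definition of $\hat N$, $\tilde b\le(1+\epsilon)(n/\hat N)^{1/2}$. Since $16e<44$, the two events together give $\epsilon\le\hat u(1+\epsilon)$. If $\hat u<1/2$, then $\epsilon\le\hat u/(1-\hat u)<1$. Lemma 3.3 then bounds every error by $\operatorname{artanh}(\hat u/(1-\hat u))=\hat\gamma_\alpha$. ∎

The band covers all tests at once, so the algorithm may choose its tests adaptively. It also certifies edges without faithfulness or ergodicity.

**Corollary 3.1.** *Assume (A.1) or (A.1)\*, and let $\mathcal N(0,\Sigma)$ be Markov with respect to a DAG $G$ with at most $s-2$ parents per node. Join $i$ and $j$ if $|Z(i,j|\mathbf k)|>\hat\gamma_\alpha$ for all $|\mathbf k|\le s-2$. With probability at least $1-\alpha$, all joined pairs are adjacent in $G$.*

*Proof.* Two nonadjacent nodes are d-separated by the parents of one of them. Apply Theorem 3.1. ∎

### 3.2 Consistent Estimation of the CPDAG

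We now allow the process, $p$ and $s$ to vary with $n$. Let $c_n$ be the smallest nonzero $|\rho_{i,j|\mathbf k}|$ with $|\mathbf k|\le s-2$, or $1$ if there is none. Put
$$r_n=\sqrt{L/N}+L^{3/2}\Lambda/n\ \le\ 2L^{3/2}/\sqrt N .$$

**Theorem 3.2.** *Assume (A.1) or (A.1)\*, and (A.2). If $\psi(r_n)=o(c_n)$, then Algorithm 1 satisfies*
$$P(\hat G_{CPDAG}=G_{CPDAG})\to1 .$$

*Proof.* We have $\|I_a\|_2^{1/2}=n^{-1/2}\|\hat y_a\|_4$. For every $y$,
$$n^{-1/2}\|\hat y\|_4\le n^{-1/2}\|\hat y\|_2^{1/2}\|\hat y\|_\infty^{1/2}\le n^{-1/4}\|y\| .$$
So for $a\in\mathcal A$, $\|I_a\|_2^{1/2}$ is an $n^{-1/4}\Lambda^{1/2}$-Lipschitz function of a standard Gaussian vector. Its mean is at most $(3b^2)^{1/4}$. It is also a seminorm in $a$, so its maximum over $\mathcal A$ is at most $4/3$ times its maximum over $\mathcal A_0$. Gaussian concentration and a union bound give $\tilde b=O_P(b+L\Lambda/\sqrt n)$.

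Lemma 3.1 gives $b^2\le n/N$. Hence (3) yields $\epsilon=O_P(r_n)=o_P(1)$. Since $(n/\hat N)^{1/2}\le\tilde b/(1-\epsilon)$ when $\epsilon<1$, we obtain $\hat x=O_P(r_n)$. Thus $\psi(\hat x)=o_P(c_n)$, and $\psi(\hat x)/\hat x\to\infty$ in probability.

By Theorem 3.1, $\max|Z-z|=O_P(\hat x)$. Therefore $\max|Z-z|<\psi(\hat x)<c_n/2$ with probability tending to one. Since $|z|\ge|\rho|$, every test is then correct. ∎

If $\Lambda$ is bounded and $L\le\sqrt n$, then $r_n=O(\sqrt{s\log p/n})$. This is the order familiar from independent samples [11].

**Corollary 3.2.** *For a fixed ergodic process satisfying (A.1) and (A.2), Algorithm 1 is consistent.*

*Proof.* By the mean ergodic theorem, $\hat\Sigma\to\Sigma$ in mean square. Hence $N\to\infty$ and $r_n\to0$, while $c_n$ is constant. ∎

## 4 A Valid Interval with Bartlett's Asymptotic Length

The constant in Theorem 3.1 is large. We now show that, for a single partial correlation, the entire cost of validity can be moved into a remainder term.

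Fix $i,j,\mathbf k$ and discard the other coordinates, so that $p=s=|\mathbf k|+2$. Abbreviate $Z=z(\hat\Sigma)$ and $z=z(\Sigma)$. Put $m=\lfloor\sqrt n\rfloor$, $\hat M=M(\hat\Sigma)$, and
$$d(\lambda)=n^{-1/2}\sum_tY_te^{-\mathrm it\lambda},\qquad \ell=d^*\hat\Sigma^{-1}d,\qquad \hat P_h=\hat\Sigma^{-1/2}\hat\Gamma_h\hat\Sigma^{-1/2}.$$
The usual truncated version of Bartlett's variance is
$$\hat\sigma^2=\frac2n\Big(\sum_{|h|\le m}\operatorname{tr}(\hat M\hat\Gamma_h\hat M\hat\Gamma_h^\top)\Big)_+ .$$
We supplement it with three statistics:
$$\hat B=\int\ell^2,\qquad \hat W=\max\ell,\qquad \hat T=\hat B-\sum_{|h|\le m}\big(\|\hat P_h\|^2+(\operatorname{tr}\hat P_h)^2\big).$$
Here $\hat W$ detects spectral peaks that would spoil the normal approximation, and $\hat T$ detects dependence at the lags that $\hat\sigma$ omits. Integrated squared periodograms are classical in goodness-of-fit testing [15]. Define
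$$\hat\Delta=|\hat T|+\hat W\sqrt{\hat B/n}+\hat B\sqrt{m/n},\qquad \hat R=(\hat B\hat\Delta)^{1/4}/\sqrt n,$$
and let $D=\min(|Z-z|,1)$. If $\hat\Sigma$ is singular, set $\hat\sigma=0$, $\hat R=\infty$ and $D=1$.

We write $U\lesssim V$ if $U\le KV$ with $K$ depending only on $s$. We write $U\lesssim_PV$ if for every $\delta>0$ there is $K=K(\delta,s)$ such that $P(U>KV)\le\delta$ **for all $n$ and all processes** satisfying (A.1) or (A.1)\*.

**Theorem 4.1.** *Let $\alpha\in(0,1)$ and $x_l=\Phi^{-1}\big(1-\frac\alpha2(1-3\cdot4^{-l})\big)$, where $\Phi$ is the standard normal distribution function. There are positive constants $A_1,A_2,\dots$, depending only on $\alpha$ and $s$, with the following property. Put*
$$\hat w=\inf_{l\ge1}\,(x_l\hat\sigma+A_l\hat R),$$
*and let $\mathcal I=[Z-\hat w,Z+\hat w]$ if $\hat w<1$, and $\mathcal I=\mathbb R$ otherwise. Then, under (A.1) or (A.1)\*:*

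1. *$P(z\in\mathcal I)\ge1-\alpha$ for every process and every $n$.*
2. *$\min(\hat w,1)\lesssim_PN^{-1/2}$.*
3. *Suppose that the process is fixed and stationary, with autocovariances satisfying $\sum_h\|\Gamma_h\|^2<\infty$. Put $M_0=M(\Gamma_0)$ and $\sigma_\infty^2=2\sum_h\operatorname{tr}(M_0\Gamma_hM_0\Gamma_h^\top)$. Then*
$$\sqrt n(Z-z)\xrightarrow{d}\mathcal N(0,\sigma_\infty^2),\qquad \sqrt n\,\hat w\xrightarrow{P}\Phi^{-1}(1-\alpha/2)\,\sigma_\infty .$$

The normal limit is classical [2, 7]. What is new is that its interval length is compatible with part 1. For independent samples $\sigma_\infty=1$, so $\mathcal I$ is asymptotically Fisher's interval.

The proof uses the following lemma, which is proved in Appendix A.

**Lemma 4.1.** *For each process and each $n$, there are nonrandom $\sigma\ge0$ and $R>0$ such that the following hold.*

- *(a) $R\lesssim_P\hat R$.*
- *(b) $|\hat\sigma-\sigma|\lesssim_PR$.*
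- *(c) For each $\delta>0$ there is $K=K(\delta,s)$ such that $P(D>x\sigma+KR)\le2(1-\Phi(x))+\delta$ for all $x\ge0$.*
- *(d) $\min(\hat\sigma+\hat R,1)\lesssim_PN^{-1/2}$.*
- *(e) In the setting of part 3, the normal limit holds, $\sqrt n\hat R\xrightarrow{P}0$ and $\sqrt n\hat\sigma\xrightarrow{P}\sigma_\infty$.*

*Proof of Theorem 4.1.* Let $\delta_l=\alpha4^{-l}$. Choose $1\le K_1\le K_2\le\cdots$ so that $K_l$ serves as the constant in (a)–(c) for $\delta_l$. Put
$$H_l=(1+x_1)(K_1+\dots+K_l),\qquad A_l=2H_lK_l .$$
Let $q$ minimize $x_l\sigma+H_lR$ over $l$. This index is nonrandom, and it exists because $H_lR\to\infty$. Since $2(1-\Phi(x_q))+3\delta_q=\alpha$, with probability at least $1-\alpha$ we have
$$R\le K_q\hat R,\qquad |\hat\sigma-\sigma|\le K_qR,\qquad D\le x_q\sigma+K_qR .$$
Work on this event, and note that $x_l$ is decreasing. For $l\ge q$,
$$x_l\hat\sigma+A_l\hat R\ge x_l\sigma-x_1K_lR+2H_lR\ge x_l\sigma+H_lR\ge x_q\sigma+H_qR\ge D .$$
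For $l<q$, the choice of $q$ gives $x_{q-1}\sigma\ge x_q\sigma+(1+x_1)K_qR$. Therefore
$$x_l\hat\sigma\ge x_{q-1}\sigma-x_1K_qR\ge x_q\sigma+K_qR\ge D .$$
Thus $D\le\hat w$, which proves part 1. Part 2 follows from (d) by taking $l=1$. Part 3 follows from (e), because $x_l\downarrow\Phi^{-1}(1-\alpha/2)$. ∎

## 5 Sharpness of the Rate and of the Conditions

### 5.1 The Rate

Let $\{U_t\}$ be a scalar stationary Gaussian series with mean zero and unit variance. Let $\xi$ be the maximal correlation between $\{U_t\}_{t\le0}$ and $\{U_t\}_{t\ge1}$, which is the first $\rho$-mixing coefficient. Let $P_0$ be the law of two independent copies of $U$. Under (A.1), its effective sample size is $N=n^2/\operatorname{tr}C^2$, where $C=\operatorname{cov}(U_1,\dots,U_n)$.

**Theorem 5.1.** *Suppose that $\xi<1$, and let $\delta\in(0,1)$. Consider any confidence interval for $\rho_{1,2}$ with coverage at least $1-\alpha$ under (A.1). With $P_0$-probability at least $1-2\alpha-\delta$, its length is at least $\delta\sqrt{(1-\xi^2)/(2N)}$.*

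*Proof.* Let $\mu$ be the spectral measure of $U$, and let $f(\theta)=e_\theta^*Ce_\theta/n$. Since $\xi<1$, $C$ is invertible. If $V=\sum_{t=1}^nv_tU_t$, with $v\in\mathbb C^n$, is cut into an earlier and a later part, each part has $L^2$ norm at most $(1-\xi^2)^{-1/2}\|V\|_{L^2}$. By stationarity,
$$V_h=e^{-\mathrm ih\theta}\sum_{t\le n-h}v_tU_{t+h}+e^{-\mathrm i(h-n)\theta}\sum_{t>n-h}v_tU_{t+h-n}$$
has norm at most twice this bound. Moreover,
$$\sum_{h=0}^{n-1}V_h=\Big(\sum_{t=1}^nv_te^{\mathrm it\theta}\Big)\Big(\sum_{u=1}^nU_ue^{-\mathrm iu\theta}\Big).$$
Taking norms and maximizing over $v$ gives
$$f(\theta)\,e_\theta^*C^{-1}e_\theta\le4n/(1-\xi^2). \tag{4}$$

Put $\eta=\delta\sqrt{(1-\xi^2)/2}$ and $\phi=\eta f/\|C\|$, so that $\phi$ is even and $0\le\phi\le\eta$. Let $P_1$ be the stationary Gaussian law with the same two marginal series and cross-spectral measure $\phi\,d\mu$. Since $\int f\,d\mu=\|C\|^2/n$, its correlation is $\int\phi\,d\mu=\eta/\sqrt N$.

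The whitened cross-covariance matrix $H=C^{-1/2}\big(\int\phi\,e_\theta e_\theta^*\,d\mu\big)C^{-1/2}$ is a compression of multiplication by $\phi$ on $L^2(\mu)$. Hence $\|H\|_{op}^2\le1/2$ and, by (4),
$$\|H\|^2\le\int\phi^2\,e_\theta^*C^{-1}e_\theta\,d\mu\le\frac{4\eta^2}{1-\xi^2}=2\delta^2 .$$
For $n$ observations, the Kullback–Leibler divergence of $P_1$ from $P_0$ is $-\frac12\log\det(I-H^2)\le\|H\|^2$. By Pinsker's inequality, the total variation distance is at most $\delta$. So the interval contains both $0$ and $\eta/\sqrt N$ with $P_0$-probability at least $1-2\alpha-\delta$. ∎

**Example 5.1 (Long memory).** Fractionally integrated noise of order $\beta\in(0,1/2)$ has $\xi<1$ [9], and its autocovariances are of order $h^{2\beta-1}$. Hence $N$ is of order $n$, $n/\log n$ or $n^{2-4\beta}$, according as $\beta<1/4$, $\beta=1/4$ or $\beta>1/4$. At $P_0$, Theorem 4.1 attains the optimal order in all three cases, without knowledge of $\beta$.

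### 5.2 The Mean and the Joint Distribution

The next result explains why the target changes under (A.1)\*. Its proof uses the alternating construction familiar from impossibility results for ergodic processes [16].

**Theorem 5.2.** *Let $\mathcal P$ be the class of bivariate stationary Gaussian processes with arbitrary mean, nonsingular marginal covariance and a spectral density. No sequence of tests $\phi_n$ satisfies $\mathbb E\phi_n\to\mathbf 1\{\operatorname{cov}(X_{11},X_{12})\ne0\}$ for every process in $\mathcal P$.*

*Proof.* Suppose that $\phi_n$ is such a sequence. Put $u_{2k-1}=2^{-k}(1,1)^\top$ and $u_{2k}=2^{-k}(1,-1)^\top$. Let $\zeta_t$ be i.i.d. $\mathcal N(0,I_2)$. Let $U^{(1)},U^{(2)},\dots$ be stationary Gaussian AR(1) series with mean zero, unit variance and coefficients $\varphi_l\in[0,1)$, independent of each other and of $\zeta$. Define
$$X_t=\zeta_t+\sum_{l}u_lU_t^{(l)},\qquad X_t^{(k)}=\zeta_t+\sum_{l\le k}u_lU_t^{(l)}+\sum_{l>k}u_lU_1^{(l)} .$$
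The law of $X^{(k)}$ depends only on $\varphi_1,\dots,\varphi_k$. Conditionally on its last sum, $X^{(k)}$ belongs to $\mathcal P$, and its two coordinates are correlated exactly when $k$ is odd. By dominated convergence, $\mathbb E\phi_n(X^{(k)})\to\mathbf 1\{k\text{ odd}\}$.

Start with $\varphi_1=0$ and $n_0=1$. Choose $n_k>n_{k-1}$ so that this expectation is within $1/k$ of its limit, and then set $\varphi_{k+1}=1-n_k^{-3}$. It follows that
$$\mathbb E\sum_{t=1}^{n_k}\|X_t-X_t^{(k)}\|^2\le\frac2{n_k}\sum_l\|u_l\|^2\to0 .$$
The total variation distance between $\mathcal N(x,I)$ and $\mathcal N(x',I)$ is at most $\|x-x'\|$. Conditioning on the series $U^{(l)}$, we obtain $\mathbb E\phi_{n_k}(X)-\mathbb E\phi_{n_k}(X^{(k)})\to0$. Hence $\mathbb E\phi_n(X)$ does not converge, although $X\in\mathcal P$. ∎

Every process in $\mathcal P$ is ergodic. Consequently, no location-invariant procedure has the property in Corollary 3.2. This includes the centered sample correlation with a deterministic or stationary-bootstrap threshold.

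**Remark 5.1.** Gaussian marginals do not suffice for finite-sample inference, even under geometric $\rho$-mixing. For $0<\rho<1$, put
$$\Sigma_\rho=\frac1{1+\rho}\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad \omega=\sqrt{\det\Sigma_\rho}=\sqrt{\frac{1-\rho}{1+\rho}} .$$
Since $\Sigma_\rho\preceq I$, comparing densities shows that $\mathcal N(0,I)=\omega\mathcal N(0,\Sigma_\rho)+(1-\omega)P'$ for a probability measure $P'$. Redraw the mixture label with probability $\eta$ at each step, and sample independently given the labels. The resulting stationary series has marginal law $\mathcal N(0,I)$ and $\rho$-mixing coefficients at most $(1-\eta)^h$. With probability at least $\omega(1-\eta)^n$, all $n$ observations come from $\mathcal N(0,\Sigma_\rho)$. Let $\eta\to0$. A test of level $\alpha$ for all these series then has power at most $\alpha/\omega$ against i.i.d. $\mathcal N(0,\Sigma_\rho)$ data, for every $n$.

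## 6 Common Time Series Models

### 6.1 Structural Equations with Persistent Noise

Let $X_t=\upsilon+\Theta X_t+\varepsilon_t$, where $\upsilon$ is unknown and $\Theta_{ji}=0$ unless $i\to j$ in the DAG $G$. Suppose that the $p$ noise series are mutually independent, and that each has nondegenerate stationary Gaussian increments with mean zero. We use the centered data.

**Theorem 6.1.** *In this model, $\mathcal N(0,\Sigma)$ is Markov with respect to $G$ for every $n$. Hence Corollary 3.1 applies if every node has at most $s-2$ parents. If the noise series are stationary, Gaussian and ergodic, and the law of $X_1$ is faithful to $G$, then Algorithm 1 with $s=p$ is consistent.*

*Proof.* Condition (A.1)\* holds. Centering commutes with $I-\Theta$, so $\Sigma=(I-\Theta)^{-1}\Omega_n(I-\Theta)^{-\top}$ with $\Omega_n$ positive and diagonal. This proves the first claim.

In the ergodic case, $\hat\Sigma\to\operatorname{cov}(X_1)$ in mean square. Hence $N\to\infty$, and the partial correlations of d-connected triples stay away from zero for large $n$. Those of d-separated triples vanish for every $n$. Apply Theorem 3.2. ∎

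### 6.2 Linear Process

Let $X_t=\sum_{l\in\mathbb Z}\Psi_l\varepsilon_{t-l}$ with $\sum\|\Psi_l\|^2<\infty$, and put $Y_t=X_t$. Suppose that the $\varepsilon_t$ are i.i.d. with independent coordinates. Each coordinate has mean zero, unit variance, a finite fourth moment and a density bounded by some $K$.

**Theorem 6.2.** *If the vanishing partial correlations of $\Sigma$ are exactly the d-separations of a DAG $G$, then Algorithm 1 with $s=p$ is consistent for this process.*

*Proof.* Lemma 3.1 uses only second moments, so it remains valid. The autocovariances tend to zero, so $N\to\infty$ and $b/\sqrt n\to0$. Independence and finite fourth moments give $\operatorname{var}\|y_a\|^2=O(\operatorname{tr}C_a^2)$ and $\mathbb EI_a^2=O(f_a^2)$. Using the finite net $\mathcal A_0$, we obtain $\epsilon=O_P(b/\sqrt n)$ and $\tilde b=O_P(b)$. Hence $\hat x\xrightarrow{P}0$.

A combination of independent variables with densities bounded by $K$, whose squared coefficients sum to one, has density at most $\sqrt2K$ [19, Theorem 1.2]. This extends to infinite sums by taking limits. Let $a$ attain $b$. The real or the imaginary part of $\hat y_a(\lambda)/\sqrt n$ has variance at least $f_a(\lambda)/2$. Thus $P(I_a(\lambda)<\delta f_a(\lambda))\le4K\sqrt\delta$.

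Integrate this against the probability density $f_a^2/b^2$ and apply Markov's inequality. With probability at least $1-8K\sqrt\delta$, the set $\{I_a\ge\delta f_a\}$ has mass at least $1/2$, and then $\tilde b^2\ge\delta^2b^2/2$. So $b=O_P(\tilde b)$ and $\epsilon=O_P(\hat x)$. Lemma 3.3 and the last paragraph of the proof of Theorem 3.2 complete the argument. ∎

## 7 The Time-Aware PC Algorithm

For a fixed window length $\tau$ and spacing $r$, let $\chi_t=(X_{1+(t-1)r},\dots,X_{\tau+(t-1)r})$. The Time-Aware PC algorithm [4, 5] applies the PC algorithm to these vectors. It then forms the rolled graph, which has an edge $u\to v$ when the estimate has an edge $(u,t_1)\to(v,t_2)$ with $t_1\le t_2$.

**Theorem 7.1.** *Assume (A.1), and let $\operatorname{cov}(\chi_1)$ be nonsingular. Then Theorems 3.1 and 4.1 hold for the partial correlations of $\chi_1$, even if the windows overlap. If $\{X_t\}$ is also ergodic and $\chi_1$ is faithful to a DAG, then Algorithm 1 with $s=p\tau$ consistently estimates its CPDAG and the rolled graph of that CPDAG.*

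*Proof.* The series $\{\chi_t\}$ satisfies (A.1), which gives the first claim. Let $\mathbf C$ be the covariance matrix of $(X_1,\dots,X_n)$. Under ergodicity,
$$2\|\mathbf C\|^2/n^2=\operatorname{var}\Big(n^{-1}\sum_{t=1}^n\|X_t\|^2\Big)\to0 .$$
Each entry of $\mathbf C$ occurs at most $\tau^2$ times in the covariance matrix of the windows, and the number of windows is of order $n$. So their effective sample size diverges, and Theorem 3.2 applies. The rolled graph is a function of the CPDAG. ∎

## 8 Conclusion

For mean-zero stationary Gaussian series, the tests in the PC algorithm need no assumption on serial dependence. A single record gives valid confidence intervals at every sample size, and these have the classical asymptotic length when the autocovariances are square summable. In fixed dimension, ergodicity and faithfulness suffice for consistency with a threshold computed from the data.

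The results are theoretical, and we report no numerical study. The explicit constant in Theorem 3.1 is conservative, and we have not evaluated the constants $A_l$ in Theorem 4.1. We also do not know whether the term $L^{3/2}\Lambda/n$ in Theorem 3.2 can be improved.

## Appendix A: Proof of Lemma 4.1

### A.1 Normalization and Basic Bounds

With $a_\pm$ computed from $\Sigma$, change coordinates to $(a_+^\top Y_t,\ a_-^\top Y_t,\ \Sigma_{\mathbf{kk}}^{-1/2}Y_{t\mathbf k})$, and express $z(\cdot)$ and its gradient in these coordinates. The statistics of Section 4 do not change, and now $\Sigma=I$. Put $M=M(I)$ and $\epsilon=\|\hat\Sigma-I\|_{op}$.

If $S$ is the $2\times2$ Schur complement of the $\mathbf k$-block of $A$, direct substitution gives
$$\sinh z(A)=\frac{e^zS_{11}-e^{-z}S_{22}}{2\sqrt{\det S}} .$$
On $\|A-I\|_{op}\le1/2$, the first two derivatives of the right side are $\lesssim\cosh z$. On the same set, $\cosh z\lesssim\cosh z(A)$ by Lemma 3.3. So the first two derivatives of $z(A)$ are bounded there, uniformly in $z$. With $F=\operatorname{tr}M(\hat\Sigma-I)$, it follows that
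$$|Z-z-F|\lesssim\epsilon^2,\qquad \|\hat M-M\|\lesssim\epsilon\qquad\text{on }\{\epsilon\le1/2\}. \tag{5}$$

Let $\sigma^2=\operatorname{var}F$, $f=\mathbb E\,dd^*$ and $\bar\Gamma_h=\mathbb E\hat\Gamma_h$. Define
$$B=\int(\operatorname{tr}f)^2,\qquad W=\max\operatorname{tr}f,\qquad T=\sum_{|h|>m}\|\bar\Gamma_h\|^2,$$
$$\Delta_0=W\sqrt{B/n}+B\sqrt{m/n},\qquad \Delta=T+\Delta_0,\qquad R=(B\Delta)^{1/4}/\sqrt n .$$
The function $\operatorname{tr}f$ is a nonnegative trigonometric polynomial of degree less than $n$, with mean $s$. Hence $s^2\le B\le sW$ and $W^2\le2nB$. Also $\sum_h\|\bar\Gamma_h\|^2=\int\|f\|^2\le B$. Therefore
$$\Delta\lesssim B\lesssim n,\qquad B\sqrt{B/n}\lesssim\Delta_0,\qquad W^2/n\lesssim\Delta_0,\qquad B/n\lesssim W/n\lesssim R. \tag{6}$$

Let $\mathbf C$ be the covariance matrix of $(Y_1,\dots,Y_n)$, with blocks $\mathbf C_{tu}$. It is dominated by $s$ times the direct sum of the covariance matrices of the $s$ coordinate series. Lemma 3.1 thus gives
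$$\|\mathbf C\|_{op}\lesssim W,\qquad \|\mathbf C\|^2\lesssim nB,\qquad B\lesssim n/N. \tag{7}$$
Each entry of $\hat\Gamma_h$ is a quadratic form whose matrix has operator norm at most $1/n$. Its variance is therefore at most $2\|\mathbf C\|^2/n^2\lesssim B/n$. Put
$$Q=\int\|d\|^4=\sum_h\|\hat\Gamma_h\|^2=\sum_h(\operatorname{tr}\hat\Gamma_h)^2 .$$
Since $\mathbb EQ\le3B$, Markov's inequality yields
$$\epsilon^2\lesssim_PB/n,\qquad \sum_{|h|\le m}\|\hat\Gamma_h-\bar\Gamma_h\|^2\lesssim_PmB/n,\qquad Q\lesssim_PB. \tag{8}$$

### A.2 Proof of (a)

Apply the small-ball bound of Lemma 3.2 to $\int\|d\|^2\operatorname{tr}f$, and to $\|d(\lambda)\|^2$ at a maximizer of $\operatorname{tr}f$. We have $\ell\ge\|d\|^2/\operatorname{tr}\hat\Sigma$ and $\operatorname{tr}\hat\Sigma\lesssim_P1$. Hence $B\lesssim_P\hat B$ and $W\lesssim_P\hat W$. It remains to show that $T\lesssim_P|\hat T|+\Delta_0$.

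Let $g=\mathbb E\,dd^\top$. Isserlis' formula gives $\mathbb E\|d\|^4=(\operatorname{tr}f)^2+\|f\|^2+\|g\|^2$. Consequently,
$$T^*:=\mathbb EQ-\sum_{|h|\le m}\big(\|\bar\Gamma_h\|^2+(\operatorname{tr}\bar\Gamma_h)^2\big)=T+\sum_{|h|>m}(\operatorname{tr}\bar\Gamma_h)^2+\int\|g\|^2\ \ge\ T .$$
As a function of the data, $Q$ satisfies $\|\nabla Q\|^2\le16n^{-1}\int\|d\|^6$. Also $\mathbb E\int\|d\|^6\le15\int(\operatorname{tr}f)^3\le15WB$. The Gaussian Poincaré inequality and (7) give
$$\operatorname{var}Q\le\|\mathbf C\|_{op}\,\mathbb E\|\nabla Q\|^2\lesssim W^2B/n .$$

We have $\hat B=\sum_h\|\hat P_h\|^2$, and $\|\hat P_h-\hat\Gamma_h\|\lesssim\epsilon\|\hat\Gamma_h\|$ on $\{\epsilon\le1/2\}$. On this event, replacing every $\hat P_h$ by $\hat\Gamma_h$ changes $\hat T$ by $\lesssim\epsilon Q$. Together with (6) and (8), this gives
$$|\hat T-T^*|\,\mathbf 1\{\epsilon\le1/2\}\lesssim_P\Delta_0 . \tag{9}$$
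On the complementary event, $T\le2\epsilon B\lesssim_P\Delta_0$. This proves (a).

### A.3 Proof of (b)

We first show that some stationary series has covariance matrix $\mathbf C'=(\Gamma'_{t-u})$ with
$$\|\mathbf C-\mathbf C'\|\lesssim W. \tag{10}$$
Under (A.1), take $\mathbf C'=\mathbf C$. Under (A.1)\*, split the spectral representation at $|\theta|=\pi/n$. This gives $\mathbf C=\mathbf J\mathbf C'\mathbf J+\mathbf C''$, where $\mathbf J=J\otimes I_s$. The matrix $\mathbf C'$ comes from the stationary series with spectral measure $|1-e^{-\mathrm i\theta}|^{-2}d\nu$ on $|\theta|>\pi/n$.

Identity (2) holds for all $y\in\mathbb C^n$, and $\|g_\theta\|^2\ge n/2$ at these frequencies. Hence $|y^*e_\theta|^2\le8n^{-1}\int|\hat g_\theta|^2|\hat y|^2$. Integrating over $\theta$ for each coordinate gives $\|\mathbf C'\|_{op}\lesssim W$. Since $\mathbf C'-\mathbf J\mathbf C'\mathbf J$ has rank at most $2s$, its Frobenius norm is $\lesssim W$.

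For $|\theta|\le\pi/n$, put $v_t=t-(n+1)/2$. Then
$$|v^\top g_\theta|=\sum_tv_t\sin(v_t|\theta|)\ge\tfrac2\pi|\theta|\|v\|^2\ge\tfrac2\pi\|v\|\|g_\theta\| .$$
Squaring and integrating gives $\|\mathbf C''\|\le\operatorname{tr}\mathbf C''\lesssim\|\mathbf C\|_{op}\lesssim W$. This proves (10).

Now put $\bar\Gamma'_h=(1-|h|/n)_+\Gamma'_h$. By (10) and Cauchy–Schwarz along each block diagonal,
$$\sum_h\|\bar\Gamma'_h-\bar\Gamma_h\|^2\lesssim W^2/n\lesssim\Delta .$$
For a mean-zero Gaussian series $X'$ with autocovariances $\Gamma'_h$, the variance of $\sum_{t=1}^{k}\|X'_t\|^2$ is $2\sum_{|h|<k}(k-|h|)\|\Gamma_h'\|^2$. Its value at $k=2n$ is at most four times its value at $k=n$. Therefore
$$\sum_{|h|<n}\|\Gamma'_h\|^2\le4\|\mathbf C'\|^2/n\lesssim B .$$

We have $n\sigma^2=2n^{-1}\sum_{t,u}\operatorname{tr}(M\mathbf C_{tu}M\mathbf C_{tu}^\top)$. Replacing $\mathbf C$ by $\mathbf C'$ changes this by $\lesssim W\sqrt{B/n}$, and turns it into $2\sum_{|h|<n}\operatorname{tr}(M\bar\Gamma'_hM\Gamma_h'^\top)$. By the last two displays, the terms with $|h|>m$ contribute $\lesssim\sqrt{B\Delta}$. In the remaining terms, replacing $\Gamma'_h$ by $\bar\Gamma'_h$ costs $\lesssim mB/n$. Replacing $\bar\Gamma'_h$ by $\bar\Gamma_h$ then costs $\lesssim\sqrt{B\Delta}$. Thus
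$$\Big|n\sigma^2-2\sum_{|h|\le m}\operatorname{tr}(M\bar\Gamma_hM\bar\Gamma_h^\top)\Big|\lesssim\sqrt{B\Delta}.$$

On $\{\epsilon\le1/2\}$, (5) and (8) allow us to replace $M,\bar\Gamma_h$ by $\hat M,\hat\Gamma_h$ at a cost $\lesssim_P\Delta_0$. On this event, therefore, $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|^{1/2}\lesssim_PR$.

For nonsingular $\hat\Sigma$, we have $\|\hat\Sigma^{1/2}\hat M\hat\Sigma^{1/2}\|_{op}=1/2$, so $\hat\sigma^2\lesssim\hat B/n\lesssim1$. Also $\sigma\lesssim1$. On $\{\epsilon>1/2\}$, it follows that $|\hat\sigma-\sigma|\lesssim\epsilon^2\lesssim_PR$. This proves (b).

### A.4 Proof of (c) and (d)

By (5) and $D\le1$, we have $(D-|F|)_+\lesssim\epsilon^2\lesssim_PR$. Diagonalizing, $F=\sum_k\beta_k(\zeta_k^2-1)$ with independent standard normal $\zeta_k$. Here $\sigma^2=2\sum\beta_k^2$ and $\max|\beta_k|\lesssim\|\mathbf C\|_{op}/n\lesssim R$. If $\sigma>0$, the Berry–Esseen theorem gives
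$$\sup_x|P(F\le x\sigma)-\Phi(x)|\le K_0R/\sigma, \tag{11}$$
where $K_0$ depends only on $s$. If $\sigma\ge4K_0R/\delta$, this proves (c). Otherwise, Chebyshev's inequality bounds $|F|$ by a multiple of $R$ with probability at least $1-\delta/2$, and (c) follows again.

For (d), note that $|\hat T|\le\hat B$ and $\hat W^2\le2n\hat B$. On $\{\epsilon\le1/2\}$, this gives $\hat\sigma+\hat R\lesssim(\hat B/n)^{1/2}\lesssim(Q/n)^{1/2}$. On the complement, $1\le2\epsilon$. Now apply (7) and (8).

### A.5 Proof of (e)

Here $\Sigma\to\Gamma_0$, so the coordinate changes in Section A.1 converge to an invertible map. The maps $\mathbf C\mapsto f$ and $\mathbf C\mapsto g$ are linear. Cauchy–Schwarz along block diagonals and antidiagonals gives
$$\int\|f\|^2\le\|\mathbf C\|^2/n,\qquad \int\|g\|^2\le\|\mathbf C\|^2/n$$
for arbitrary matrices $\mathbf C$. Also $W\le s\|\mathbf C\|_{op}$.

Fix $\eta>0$. By square summability, for large $n$ the matrix $\mathbf C$ is within $\eta\sqrt n$, in Frobenius norm, of the block Toeplitz matrix obtained by truncating $\Gamma_h$ at a suitable fixed lag. This also holds under (A.1)\*, because centering is a contraction and changes the truncated matrix by $O(1)$. The truncated matrix has bounded operator norm, has no blocks beyond lag $m$ for large $n$, and satisfies $\int\|g\|^2=O(1/n)$. Letting $\eta\to0$, we obtain
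$$B=O(1),\qquad W=o(\sqrt n),\qquad T^*\to0,\qquad n\sigma^2\to\sigma_\infty^2 .$$
In particular, $\sqrt nR\to0$. Part (b) then gives $\sqrt n\hat\sigma\xrightarrow{P}\sigma_\infty$. The normal limit follows from (5), (8) and (11), with Chebyshev's inequality in place of (11) if $\sigma_\infty=0$.

By (8) and (9), $\hat B=O_P(1)$ and $\hat T=o_P(1)$. Finally, $\|d\|^6$ is a nonnegative trigonometric polynomial of degree less than $3n$, so
$$\max\|d\|^6\le6n\int\|d\|^6=O_P(nWB)=o_P(n^{3/2}).$$
Hence $\hat W=o_P(\sqrt n)$, and so $\sqrt n\hat R\xrightarrow{P}0$. This completes the proof of Lemma 4.1. ∎
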